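# Converse bounds for channel decoding with hard a-priori information of misestimated reliability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a uniform binary source that is encoded at rate $r<1$ and sent with antipodal modulation over an AWGN channel. The receiver holds hard a-priori information, namely a copy of the message in which each bit is correct with probability $\rho>1/2$. It applies the sequence MAP rule with an estimate $\tilde\rho$ in place of $\rho$. We ask whether code design can remove the effect of the estimation error, and prove that for one-to-one encoders it cannot: they reach the Shannon limit if and only if $\tilde\rho=\rho$. If the reliability is overestimated, no encoder of any kind reaches the limit. In both cases the loss is at least a constant times a power of $|\tilde\rho-\rho|$, even if the encoder knows both values. These results cannot follow from an upper bound on the mismatch capacity, because the underlying pair of parallel channels has no mismatch loss.

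## I. Introduction

A channel decoder often knows something about the message before it looks at the channel output. This knowledge may come from residual source redundancy [2] or from a correlated sensor whose data have already been decoded. It enters the decoding metric as a-priori information (API), with a weight that reflects its reliability. With the correct weight, the limit of reliable transmission is known: the conditional entropy of the message must not exceed the capacity of the channel [3].

In practice the weight is estimated. Abrardo [1] analyzed this situation for hard API of reliability $\rho$ and a decoder that assumes reliability $\tilde\rho$. His pairwise error bound depends on both the codeword distance and the information distance, which leads to a design criterion for codes. The gain that he obtains for random codes peaks at $\tilde\rho=\rho$ and falls on either side. Since this is an achievability analysis, it does not say whether a better code could make the fall disappear.

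The question belongs to mismatched decoding [4]. Source coding with side information and a mismatched metric is studied in [5], [6], and universal decoders, which replace the fixed metric, in [7]. Converse results are scarce. A loss for random codes proves nothing about other codes, because structured codes can do better [8], [9]. General upper bounds on the mismatch capacity are given in [10], [11], but they cannot help here. The API and the received signal are the outputs of two parallel channels, and the decoder merely gives them the wrong relative weight. As in Lapidoth's example [8], a product of two good codes is insensitive to that weight, so the mismatch capacity of the pair equals its Shannon capacity. Any loss must therefore come from the fact that the API channel carries uncoded, independent bits.

In this paper we prove that such a loss exists. For the model and sequence decoder of [1], overestimating the reliability keeps every encoder away from the Shannon limit. Underestimating it does the same for every one-to-one encoder, which includes the convolutional and turbo encoders of [1]. We assume neither linearity nor a random ensemble, and we require only a vanishing bit error probability. The loss is at least polynomial in the estimation error, while random coding shows that it is at most quadratic for small errors. We do not determine the exact exponent.

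The proof must find a wrong message with a large metric in an arbitrary codebook. We obtain it as the message sent over a slightly different test channel, and then control the effect of returning to the true channel. The argument uses the extrinsic information calculus of [12], a monotonicity related to Mrs. Gerber's lemma [13], and the derivative formulas of [14], [15].

Section II states the main result and derives a bound on the largest decoding metric. Sections III and IV apply it to overestimation and underestimation. Section V gives complementary bounds and treats correlated nodes. Section VI concludes.

## II. Evaluation of the largest decoding metric

### A. System model and main result

Bits take the values $\pm1$, logarithms are natural, and $h$ is the binary entropy function. The message $\mathbf x$ is uniform on $\{\pm1\}^k$. An encoder is any map $\mathbf c:\{\pm1\}^k\to\{\pm1\}^n$, and we consider sequences of encoders with $n\to\infty$ and $k/n\to r$. After scaling, the received samples are
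$$y_j=t\,c_j(\mathbf x)+\sqrt t\,Z_j,\qquad t=2r\gamma_b, \tag{1}$$
where the $Z_j$ are independent standard Gaussian variables and $\gamma_b$ is the signal-to-noise ratio (SNR) per bit. The API bits satisfy $\tilde x_i=x_i$ with probability $\rho$, independently of everything else. Put
$$\theta=2\rho-1,\qquad \lambda=\tfrac12\ln\frac{\rho}{1-\rho},\qquad \tilde\lambda=\tfrac12\ln\frac{\tilde\rho}{1-\tilde\rho},$$
where the estimate $\tilde\rho$ lies in $[1/2,1)$.

The decoder of [1] outputs a maximizer $\hat{\mathbf x}$ of
$$m(\mathbf x')=\sum_{j=1}^n y_jc_j(\mathbf x')+\tilde\lambda\sum_{i=1}^k\tilde x_ix_i', \tag{2}$$
with ties resolved arbitrarily. Let $P_b$ be its average bit error probability, and let $C(t)$ be the capacity of (1). The Shannon limit is the value $t_0$ with $C(t_0)=rh(\rho)$. No decoder has $P_b\to0$ when $t<t_0$ [3].

**Theorem 1.** *Let $0<r<1$ and $1/2<\rho<1$. There are constants $\kappa>0$ and $p<\infty$, depending only on $r$ and $\rho$, with the following property. Suppose that a sequence of encoders has $P_b\to0$ under rule (2) at a fixed $t$, and that either*

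*(a) $\rho<\tilde\rho<1$; or*

*(b) $1/2\le\tilde\rho<\rho$ and the encoders are one-to-one or, more generally, map at most $e^{o(n)}$ messages to each codeword.*

*Then*
$$C(t)\ge rh(\rho)+\kappa|\tilde\rho-\rho|^p. \tag{3}$$

The encoders may depend on $\rho$, $\tilde\rho$ and $t$. In the proof we may assume $t_0\le t\le t_0+1$ and $r/2\le k/n\le1$. The letter $K$ denotes a large constant that depends only on $r$ and $\rho$ and may change from line to line. We write $f\asymp f'$ for $f/K\le f'\le Kf$. "Small" means at most $1/K$.

### B. Reduction to a mean value

Let $J_0=E\max_{\mathbf x'}m(\mathbf x')$ and $M_0=E\,m(\mathbf x)$. If $P_b\to0$, then with probability tending to one $\hat{\mathbf x}$ lies in a Hamming ball $\mathcal B$ of radius $o(k)$ around $\mathbf x$. On that event,
$$m(\hat{\mathbf x})-m(\mathbf x)\le o(n)+\ln\sum_{\mathbf x'\in\mathcal B}e^{\langle\mathbf y,\,\mathbf c(\mathbf x')-\mathbf c(\mathbf x)\rangle}.$$
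The sum has $e^{o(n)}$ terms, each a likelihood ratio of mean one given $\mathbf x$. By Markov's inequality, the right side is $o(n)$ in probability. The variables $(m(\hat{\mathbf x})-m(\mathbf x))/n$ are bounded in $L^2$, so
$$J_0-M_0=o(n). \tag{4}$$

Define
$$\nu=\Big|C(t)-\frac knh(\rho)\Big|+\frac1nH(\mathbf x\mid\tilde{\mathbf x},\mathbf y)>0 .$$
By Fano's inequality, $\nu\to C(t)-rh(\rho)$. We will find $\beta\in(0,1]$, depending only on $r$ and $\rho$, such that the following holds in cases (a) and (b). If $\varepsilon$ is small, $n$ is large and $\nu\le\varepsilon^4$, then
$$J_0-M_0\ge k|\tilde\lambda-\lambda|\,\varepsilon-K(1+\tilde\lambda)\,n\,\varepsilon^{1+\beta/40}. \tag{5}$$

This implies Theorem 1. Indeed, $|\tilde\lambda-\lambda|/(1+\tilde\lambda)\ge|\tilde\rho-\rho|/K$. Hence (5) contradicts (4) for $\varepsilon=(|\tilde\rho-\rho|/K')^{40/\beta}$, where $K'$ is a sufficiently large constant. It follows that $C(t)-rh(\rho)\ge\varepsilon^4$.

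From now on $\varepsilon$ is small and $\nu\le\varepsilon^4$.

### C. Test channels

Let $\xi_\alpha$ run over the $k+n$ bits of $(\mathbf x,\mathbf c(\mathbf x))$. The index $i$ always refers to an information bit and $j$ to a coded bit.

We observe these bits through independent channels of the following kind. A channel draws a label, independent of its input, which determines a *bias* $B\in[0,1)$. It outputs the label and a sign that equals the input with probability $(1+B)/2$. The API channel has $B=\theta$. Channel (1) has label $|y_j|$ and bias $\tanh|y_j|$.

Let $\phi(v)=\ln2-h(\frac{1+v}2)$, so that $\phi'=\operatorname{atanh}$. To each channel we attach the function
$$\psi(u)=E\,\phi(Bu),\qquad -1\le u\le1 .$$
The capacity of the channel is $\psi(1)$, and its mutual information for an input of mean $u$ is $\psi(1)-\psi(u)$.

Let $Y$ collect all outputs, and let $u_\alpha=E[\xi_\alpha\mid Y_{\setminus\alpha}]$ be the extrinsic estimate of $\xi_\alpha$. Let $Q$ be the law under which the labels keep their distribution and the signs are independent and uniform. We define the *redundancy* $\Delta=D(P_Y\|Q)$ and the *equivocation* $\mathcal H=H(\mathbf x\mid Y)$. Then
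$$\Delta=\sum_\alpha\psi_\alpha(1)-k\ln2+\mathcal H. \tag{6}$$

By the chain rule, $\Delta$ equals the redundancy of $Y_{\setminus\alpha}$ plus $E\psi_\alpha(u_\alpha)$. Neither that redundancy nor the law of $u_\alpha$ depends on channel $\alpha$. Changing one channel at a time gives two rules.

* *Comparison.* If every $\psi_\alpha$ increases pointwise, then $\Delta$ does not decrease.
* *Differentiation.* For a parameter of the channels, $\partial\Delta=\sum_\alpha E[(\partial\psi_\alpha)(u_\alpha)]$.

We also use the following result of [14], [15]. Suppose that a bounded random vector $\boldsymbol\xi$ is observed through $\sqrt{\tau_\alpha}\,\xi_\alpha+Z_\alpha$, possibly with side information, where the noises are independent of $\boldsymbol\xi$ and of the side information. If $I$ is the mutual information and $R$ the posterior covariance matrix of $\boldsymbol\xi$, then
$$\frac{\partial I}{\partial\tau_\alpha}=\frac12E R_{\alpha\alpha},\qquad \frac{\partial\,ER_{\alpha\alpha}}{\partial\tau_{\alpha'}}=-ER_{\alpha\alpha'}^2 . \tag{7}$$

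Given $u_\alpha=u$ and the bias $B$, the sign of channel $\alpha$ is $\pm1$ with probability $(1\pm Bu)/2$, and then
$$R_{\alpha\alpha}=\frac{(1-u^2)(1-B^2)}{(1\pm Bu)^2}. \tag{8}$$
Consequently, for a channel that includes a Gaussian observation of SNR $\tau$, and for the API channel, we have respectively
$$\partial_\tau\psi(u)=\frac{u^2}2E\frac{(1-B^2)^2}{1-u^2B^2},\qquad \partial_\theta\psi(u)=u\operatorname{atanh}(\theta u). \tag{9}$$
Both derivatives are $\asymp u^2$ over the parameter ranges used below.

### D. A bound valid for every encoder

We perturb the true channels by three small parameters $a$, $\delta\ge0$ and $s$. The API bias becomes $\theta+a$. On the coded bits we keep the law of the magnitudes $|y_j|$, but change the bias of the sign from $B=\tanh|y_j|$ to a value $T$.

To define $T$, let $I_1=[0.2,0.3]$, $I_2=[0.6,0.7]$ and $\pi_l=\Pr\{B\in I_l\}\ge1/K$. Set
$$\phi(T)=\phi(B)-\frac{\delta}{\pi_1}\mathbf 1\{B\in I_1\}+\frac{\delta+s}{\pi_2}\mathbf 1\{B\in I_2\}.$$
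Then $T\in[0.1,0.4]$ on $I_1$ and $T\in[0.5,0.8]$ on $I_2$. The new capacity is $C(t)+s$. Thus $s$ adds capacity, while $\delta$ moves capacity from weak samples to strong ones.

We write $\Delta(a,\delta,s)$ and $\mathcal H(a,\delta,s)$ for this system. We also write $J(a,\delta,s)=E\max m$ and $M(a,\delta,s)=E\,m(\mathbf x)$, always with the metric (2). Identity (6) becomes
$$\Delta=n[C(t)+s]-kh(\rho)+k[\phi(\theta+a)-\phi(\theta)]+\mathcal H, \tag{10}$$
so $\Delta(0,0,0)\le\nu n$.

Define
$$\omega_l(u)=E\left[\frac{u\operatorname{atanh}(Tu)}{\operatorname{atanh}T}\,\middle|\,B\in I_l\right].$$
Then $\partial_s\psi=\omega_2$ and $\partial_\delta\psi=\omega_2-\omega_1$. Elementary bounds on $\operatorname{atanh}$ give
$$u^2/K\le\omega_2(u)\le u^2,\qquad |u|-\omega_2(u)\le K|u|(1-|u|).$$

The ratio inside $\omega_l$ equals $\sum_{\ell\ge1}q_\ell(T)u^{2\ell}$, where the numbers
$$q_\ell(T)=\frac{T^{2\ell-1}}{(2\ell-1)\operatorname{atanh}T}$$
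form a probability distribution. This family has a monotone likelihood ratio, so its tails increase with $T$. Summation by parts gives
$$\omega_1(u)-\omega_2(u)\ge[q_1(0.4)-q_1(0.5)]\,(u^2-u^4),$$
and the bracket is positive. Therefore
$$\omega_1\ge\omega_2,\qquad |u|-\omega_2(u)\le K\sqrt{\omega_1(u)-\omega_2(u)}. \tag{11}$$

In particular, $\Delta$ is nonincreasing in $\delta$. It is nondecreasing and $Kn$-Lipschitz in $a$ and $s$. By (10), $\mathcal H$ is nonincreasing in all three parameters.

We need three estimates for the metric. First, $(T-B)\operatorname{atanh}B=\phi(T)-\phi(B)+O((T-B)^2)$, so
$$M(a,\delta,s)\ge M_0+k\tilde\lambda a+ns-Kn(\delta^2+s^2). \tag{12}$$

Second, reversing the sign of $y_j$ changes $\max m$ by at most $2|y_j|$, and reversing $\tilde x_i$ changes it by at most $2\tilde\lambda$. Given the other outputs and the labels, these signs have means $Tu_j$ and $(\theta+a)u_i$. Moreover, $u_j$ is independent of $|y_j|$, and
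$$E\big[|y_j|\,\partial_sT\big]=E\left[\frac{\operatorname{atanh}B}{\operatorname{atanh}T}\,\middle|\,B\in I_2\right]\le1+K(\delta+|s|).$$
Differentiating one channel at a time, we get
$$\partial_sJ\le\sum_jE|u_j|+Kn(\delta+|s|),\qquad|\partial_aJ|\le\tilde\lambda\sum_iE|u_i|. \tag{13}$$

Third, suppose that a function $f$ of signs changes by at most $2b_\alpha$ when sign $\alpha$ is reversed. The bounded differences inequality, in its transportation form [16], gives
$$|E_Pf-E_Qf|^2\le2D(P\|Q)\sum_\alpha b_\alpha^2$$
for any law $P$ and the uniform law $Q$. Apply this conditionally on the magnitudes, and average using the Cauchy–Schwarz inequality. Since $E_Q\max m$ does not depend on $(a,\delta,s)$, we obtain
$$|J(a,\delta,s)-J_0|\le K(1+\tilde\lambda)n\sqrt\nu\qquad\text{for }a\le0,\ s\le0, \tag{14}$$
because both systems then have redundancy at most $\nu n$.

**Lemma 1.** *Let $\eta=\varepsilon^{7/8}$ and $a=\pm\varepsilon$. There is $\delta\in[0,\eta^{3/5}]$ such that*
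$$J(a,\delta,-\eta)-M_0\ge k(\tilde\lambda-\lambda)a-\mathcal H(a,\delta,\eta)-Kn\varepsilon^{21/20}. \tag{15}$$

*Proof.* Put $\delta_0=\eta^{3/5}$. For $0\le\delta\le\delta_0$ and $|s|\le\eta$, relations (11) and (13) and the differentiation rule give
$$\partial_sJ-\partial_s\Delta\le Kn\delta_0+K\sqrt{n\,(-\partial_\delta\Delta)} .$$
Also,
$$\int_0^{\delta_0}\!\!\int_{-\eta}^{\eta}(-\partial_\delta\Delta)\,ds\,d\delta\le2\eta\,\Delta(a,0,\eta)\le Kn\eta^2 .$$
Choose $\delta$ for which the inner integral is at most $Kn\eta^2/\delta_0$. Integrate the first inequality over $s$, and use Cauchy–Schwarz and $\Delta\ge0$. This yields
$$J(a,\delta,-\eta)\ge J(a,\delta,\eta)-\Delta(a,\delta,\eta)-Kn\eta^{6/5}.$$
By $J\ge M$ and (12),
$$J(a,\delta,\eta)\ge M_0+k\tilde\lambda a+n\eta-Kn\eta^{6/5}.$$
By (10) and $\phi'(\theta)=\lambda$,
$$\Delta(a,\delta,\eta)\le n\eta+k\lambda a+\mathcal H(a,\delta,\eta)+Kn\varepsilon^2 .$$
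The terms $n\eta$ cancel, and $\eta^{6/5}=\varepsilon^{21/20}$. ∎

We choose the sign of $a$ so that the first term on the right of (15) is positive. For $a=\varepsilon$ the equivocation is negligible, and it remains to compare $J(\varepsilon,\delta,-\eta)$ with $J_0$. For $a=-\varepsilon$ that comparison is (14), and it remains to bound the equivocation.

## III. Overestimated reliability

Improving the API by $\varepsilon$ can create redundancy of order $\varepsilon n$. We show that degrading the channel by $\eta$ removes almost all of it. This is the step that fails for a product code, and it uses the independence of the information bits.

### A. Redundancy well below the operating SNR

Let $F(a,\tau)$ be the redundancy when the API has bias $\theta_a=\theta+a$ and the coded bits pass through (1) with $\tau\in[0,t]$ in place of $t$. Put $a_*=(1-\theta)/4$.

**Lemma 2.** *There is $\beta\in(0,1]$, depending only on $r$ and $\rho$, such that*
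$$\int_0^tF(a,\tau)\,d\tau\le Kn(\nu+a^{1+\beta}),\qquad0\le a\le a_*.$$

*Proof.* We work with $0\le a\le2a_*$. Define
$$U=\sum_iEu_i^2,\qquad V=\sum_jEu_j^2,\qquad N=\sum_{j\ne j'}ER_{jj'}^2 .$$
By data processing, $U$ and $V$ are nondecreasing in $a$ and $\tau$. By (9), $F_a\asymp U$ and $F_\tau\asymp V$, where subscripts denote partial derivatives. Since the information bits are independent and uniform,
$$F(a,0)=U(a,0)=0 .$$

*Step 1: second derivatives.* By (6) and (7),
$$2F_{\tau\tau}=N+\sum_jER_{jj}^2-nE(1-B^2)^2 .$$
Formula (8) gives $E[R_{jj}^2\mid u_j]\ge(1-2u_j^2)E(1-B^2)^2$. Formula (9) gives $2F_\tau\ge V\,E(1-B^2)^2$. Hence
$$N\le2F_{\tau\tau}+4F_\tau. \tag{16}$$
This calculation holds for any test channels on the information bits.

For a function $f$ of $(\tilde{\mathbf x},\mathbf y)$, write $\partial_jf=\partial f/\partial y_j$ and $D_if=\frac12(f|_{\tilde x_i=1}-f|_{\tilde x_i=-1})$. We claim that
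$$U_\tau=\sum_{i,j}E(\partial_ju_i)^2,\qquad U_a=\frac2{\theta_a}\sum_{i\ne i'}E(D_{i'}u_i)^2 . \tag{17}$$
The first identity is (7) with $\tilde x_i$ omitted, since $\partial_ju_i=\operatorname{Cov}(x_i,c_j\mid Y_{\setminus i})$.

For the second, condition on all outputs except $\tilde x_i$ and $\tilde x_{i'}$. Let $\mu,\mu'$ be the conditional means of $x_i,x_{i'}$, and let $\chi$ be their conditional covariance. Bayes' rule gives
$$E u_i^2=\mu^2+\frac{\theta_a^2\chi^2}{1-\theta_a^2\mu'^2},\qquad D_{i'}u_i=\frac{\theta_a\chi}{1-\theta_a^2\mu'^2}.$$
Differentiating with respect to the bias of channel $i'$, and summing, proves the claim.

*Step 2: a differential inequality.* Let $g=\ln(dP_Y/dQ)$, that is,
$$g=\ln\Big[2^{-k}\sum_{\mathbf x'}\prod_i(1+\theta_a\tilde x_ix_i')\prod_j\big(1+c_j(\mathbf x')\tanh y_j\big)\Big].$$
Then $D_ig=\operatorname{atanh}(\theta_au_i)$ and $\partial_jg=E[c_j\mid Y]-\tanh y_j$. It follows that
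$$|\partial_jg|\le2|u_j|,\qquad|\partial_j^2g|=\big|\tanh^2y_j-E[c_j\mid Y]^2\big|\le4|u_j|,\qquad\partial_j\partial_{j'}g=R_{jj'}\quad(j\ne j').$$

Given $\mathbf x$, all outputs are independent. Each $\tilde x_i$ has variance $v=1-\theta_a^2$, and each $y_j$ is Gaussian with variance $\tau$. Expand $g$ in the orthonormal basis formed by products of the variables $(\tilde x_i-\theta_ax_i)/\sqrt v$ and normalized Hermite polynomials in $(y_j-\tau c_j)/\sqrt\tau$. Let $\hat g$ denote a coefficient, and let $d_1,d_2$ be the degrees of its basis element in the two groups of variables. Parseval's identity, averaged over $\mathbf x$, gives
$$\begin{aligned}
E\sum d_1d_2\,\hat g^2&=v\tau\sum_{i,j}E(\partial_jD_ig)^2,\\
E\sum d_1^2\,\hat g^2&=v^2\sum_{i\ne i'}E(D_iD_{i'}g)^2+v\sum_iE(D_ig)^2,\\
E\sum d_2^2\,\hat g^2&=\tau^2\sum_{j,j'}E(\partial_j\partial_{j'}g)^2+\tau\sum_jE(\partial_jg)^2 .
\end{aligned}$$
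By (17) and the preceding bounds, the first quantity is at least $\tau U_\tau/K$. The second is at most $K(U_a+U)$, and the third is at most $K(\tau^2N+\tau V)$. Cauchy–Schwarz now gives
$$U_\tau^2\le K(U_a+U)(N+V/\tau). \tag{18}$$

*Step 3: integration.* Put
$$\Psi(a)=\nu n+\int_0^tF\,d\tau,\qquad\Theta(a)=\int_0^t\tau^{-1/2}U\,d\tau .$$
Since $U$ is nondecreasing in $\tau$ and vanishes at $\tau=0$,
$$\Theta\asymp\Psi'\asymp\int_0^tU\,d\tau=\int_0^t(t-\tau)U_\tau\,d\tau .$$
By (18) and Cauchy–Schwarz,
$$\Theta^2\le K(\Theta'+\Theta)\int_0^t(t-\tau)^2\big(\tau^{1/2}N+\tau^{-1/2}V\big)\,d\tau .$$

The last integral is at most $K\Psi$. For the term with $N$, bound $\tau^{1/2}$ by $K$, apply (16), and integrate by parts using $F(a,0)=0$ and $F_\tau\ge0$. For the term with $V$, monotonicity of $V$ bounds it by $K\int_0^t(t-\tau)V\,d\tau$, which is $\asymp\int_0^tF\,d\tau$.

Hence $b\,\Theta\Psi'\le(\Theta'+\Theta)\Psi$ for a constant $b\in(0,1/2]$ that depends only on $r$ and $\rho$. Equivalently, $e^a\Theta\Psi^{-b}$ is nondecreasing. This function is $\asymp(\Psi^{1-b})'$. So on $[0,a_*]$ the derivative $(\Psi^{1-b})'$ is at most $K$ times its average over $[a_*,2a_*]$. That average is at most $Kn^{1-b}$, because $\Psi\le Kn$.

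Finally, $\Psi(0)\le(1+t)\nu n$. Therefore
$$\Psi(a)^{1-b}\le K(\nu n)^{1-b}+Kn^{1-b}a,$$
which proves the lemma with $1+\beta=1/(1-b)$. ∎

### B. Redundancy close to the operating SNR

Lemma 2 gives
$$F(a,t-\zeta)\le Kn(\nu+a^{1+\beta})/\zeta,\qquad 0<\zeta\le t. \tag{19}$$
This is too weak for $a=\varepsilon$ and $\zeta$ of order $\eta$. We reach that range by a convexity argument.

**Lemma 3.** *For $0\le\delta\le\eta^{3/5}$, we have $\Delta(\varepsilon,\delta,-\eta)\le Kn\varepsilon^{1+\beta/20}$.*

*Proof.* Observe each information bit through the true API channel and also through a Gaussian channel of small SNR $\sigma$. The combined observation is equivalent to a test channel whose label is the magnitude of the log-likelihood ratio. Observe the coded bits at SNR $\tau$, and define
$$G(\sigma,\tau)=k\Big[\phi(\theta)+\frac{1-\theta^2}2\,\sigma\Big]+nC(\tau)-I(\mathbf x;Y).$$
The bracket is the tangent at $\sigma=0$ to the capacity of the combined channel. By (6) and (7), $G$ exceeds the redundancy by an amount between $0$ and $k\sigma^2/4$. By (9) and the comparison rule, there is a constant $K_1$ such that
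$$F(\sigma/K_1,\tau)\le G(\sigma,\tau)\le F(K_1\sigma,\tau)+n\sigma^2 . \tag{20}$$

Split $R$ into blocks $R_{xx},R_{xc},R_{cc}$, and let $\|\cdot\|$ be the Frobenius norm. Let $R^\circ_{cc}$ be $R_{cc}$ with its diagonal set to zero. By (7) and (16),
$$2G_{\sigma\sigma}=E\|R_{xx}\|^2,\qquad2G_{\sigma\tau}=E\|R_{xc}\|^2,\qquad2(G_{\tau\tau}+2G_\tau)\ge E\|R_{cc}^\circ\|^2 .$$
Since $R$ is positive semidefinite, $R_{xc}=R_{xx}^{1/2}\,\Gamma\,R_{cc}^{1/2}$ for some $\Gamma$ of operator norm at most one. The diagonal entries of $R$ are at most one, so
$$\|R_{xc}\|^2=\operatorname{tr}\big(\Gamma^{\mathsf T}R_{xx}\Gamma\,R_{cc}\big)\le\|R_{xx}\|\,\|R_{cc}^\circ\|+k .$$
Taking expectations gives
$$G_{\sigma\tau}\le\sqrt{G_{\sigma\sigma}\,(G_{\tau\tau}+2G_\tau)}+k/2 . \tag{21}$$

Set $\sigma_0=\varepsilon^{1/10}$ and $\zeta=\sigma_0^{\beta/2}$. For $0\le q\le1$, define
$$\tau(q)=t-\tfrac12\ln(1+2\zeta q),\qquad f(q)=G(q\sigma_0,\tau(q)).$$
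Then $\tau''=2\tau'^2$ and $-\zeta\le\tau'\le0$. By (21),
$$f''=\sigma_0^2G_{\sigma\sigma}-2\sigma_0|\tau'|G_{\sigma\tau}+\tau'^2(G_{\tau\tau}+2G_\tau)\ge-k\sigma_0\zeta .$$

At the endpoints, $0\le f(0)\le\nu n$ and $\tau(1)\le t-\zeta/2$. Thus (19) and (20) give $f(1)\le Kn\sigma_0^{1+\beta}/\zeta=Kn\sigma_0\zeta$. Convexity of $f(q)+k\sigma_0\zeta q^2/2$ yields
$$f(q)\le\nu n+Kn\sigma_0\zeta q .$$
Take $q=K_1\varepsilon/\sigma_0$. By (20),
$$F(\varepsilon,\tau(q))\le Kn\varepsilon^{1+\beta/20},\qquad t-\tau(q)\le K_1\varepsilon^{9/10}.$$

Lowering the SNR from $t$ to $\tau(q)$ reduces $\psi(u)$ by at most $K\varepsilon^{9/10}u^2$. Passing instead to the perturbed channel with parameters $(\delta,-\eta)$ reduces it by at least $\varepsilon^{7/8}u^2/K$, which is more when $\varepsilon$ is small. The comparison rule gives $\Delta(\varepsilon,\delta,-\eta)\le F(\varepsilon,\tau(q))$. ∎

### C. Proof of Theorem 1(a)

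Apply Lemma 1 with $a=\varepsilon$. By monotonicity, $\mathcal H(\varepsilon,\delta,\eta)\le\nu n$.

By (9), $\partial_a\Delta\ge\theta\sum_iEu_i^2$ for $a\ge0$. Hence (13), Cauchy–Schwarz and Lemma 3 give
$$J(\varepsilon,\delta,-\eta)-J(0,\delta,-\eta)\le\tilde\lambda\sqrt{\varepsilon k\,\Delta(\varepsilon,\delta,-\eta)/\theta}\le K\tilde\lambda\,n\,\varepsilon^{1+\beta/40}.$$
By (14), $J(0,\delta,-\eta)\le J_0+K(1+\tilde\lambda)n\varepsilon^2$. Substituting these bounds in (15) proves (5). ∎

## IV. Underestimated reliability

Weakening the API by $\varepsilon$ can create equivocation of order $\varepsilon n$. We show that improving the channel by $\eta$ removes almost all of it. As in [1], we consider both the Hamming distance $w$ between two messages and the Hamming distance $d$ between their codewords.

**Lemma 4.** *Suppose that at most $e^{o(n)}$ messages share a codeword. Then, for all large $n$ and $0\le\delta\le\eta^{3/5}$,*
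$$\mathcal H(-\varepsilon,\delta,\eta)\le Kn\varepsilon^{21/20}.$$

*Proof.* Fix $a\in[-\varepsilon,0]$. Since $\Delta(a,\delta,0)\le\nu n$, identity (10) gives $\mathcal H(a,\delta,0)\le Kn\varepsilon$. It also gives
$$-\partial_s\mathcal H=\sum_jE[1-\omega_2(u_j)]\ge\sum_jE(1-u_j^2).$$
The last sum is nonincreasing in $s$, by data processing. Integrating over $0\le s\le\eta$ shows that, at the point $(a,\delta,\eta)$,
$$\sum_jE(1-u_j^2)\le Kn\varepsilon/\eta=Kn\varepsilon^{1/8}. \tag{22}$$

At this point, draw $\mathbf x'$ from the posterior law of the message, independently of $\mathbf x$ given $Y$. Let $w$ and $d$ refer to the pair $(\mathbf x,\mathbf x')$. Then
$$Ed=\tfrac12\sum_jER_{jj}\le\tfrac12\sum_jE(1-u_j^2).$$
By (22) and Markov's inequality, $\Pr\{d>\varepsilon^{1/16}n\}\le K\varepsilon^{1/16}$.

Now consider the event
$$\mathcal E=\{d\le\varepsilon^{1/16}n,\ \ w\ge\varepsilon^{1/20}k\}.$$
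The two messages are exchangeable given $Y$. Thus $\Pr(\mathcal E)$ is at most twice the probability that $\mathcal E$ holds and $\mathbf x'$ is at least as close to $\tilde{\mathbf x}$ as $\mathbf x$ is.

For a given $\mathbf x$, the hypothesis on the encoder allows at most $\exp\{nh(\varepsilon^{1/16})+o(n)\}$ messages with $d\le\varepsilon^{1/16}n$. By the Bhattacharyya bound, a fixed message at distance $w$ is at least as close to $\tilde{\mathbf x}$ with probability at most $A^w$, where
$$A=\sqrt{1-(\theta+a)^2}\le\sqrt{1-\theta^2/4}<1.$$
This is the API factor of [1], evaluated for the test channel. The union bound gives
$$\Pr(\mathcal E)\le2\exp\{nh(\varepsilon^{1/16})+o(n)\}\,A^{\varepsilon^{1/20}k}.$$
For small $\varepsilon$, this tends to zero as $n\to\infty$, uniformly in $a$ and $\delta$. Hence $Ew\le Kk\varepsilon^{1/20}$ for large $n$.

By (8), $2Ew=\sum_iER_{ii}\ge(1-\theta^2)\sum_iE(1-u_i^2)$. Therefore, by (9) and (10),
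$$-\partial_a\mathcal H=\sum_iE\big[\operatorname{atanh}\theta_a-u_i\operatorname{atanh}(\theta_au_i)\big]\le K\sum_iE(1-u_i^2)\le Kn\varepsilon^{1/20}.$$
Integrate over $-\varepsilon\le a\le0$ and use $\mathcal H(0,\delta,\eta)\le\nu n$. ∎

*Proof of Theorem 1(b).* Apply Lemma 1 with $a=-\varepsilon$. Bound the equivocation in (15) by Lemma 4, and compare $J(-\varepsilon,\delta,-\eta)$ with $J_0$ by (14). Since $0\le\tilde\lambda<\lambda$, the result is
$$J_0-M_0\ge k(\lambda-\tilde\lambda)\varepsilon-Kn\varepsilon^{21/20},$$
which implies (5). ∎

The hypothesis on the encoder was used only to count messages with nearby codewords. Part (b) makes no claim about encoders that merge exponentially many messages.

## V. Consequences for coded communication schemes

### A. Size of the loss

A standard random coding argument [4] bounds the loss from above. Choose the encoder uniformly among affine maps over the binary field. It is one-to-one with probability tending to one, and its codewords are uniform and pairwise independent. Rule (2) maximizes
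$$\Lambda(\mathbf x')=\prod_j\big(1+c_j(\mathbf x')\tanh y_j\big)\prod_i\frac{1+(2\tilde\rho-1)\tilde x_ix_i'}2 .$$
We have $E\sum_{\mathbf x'\ne\mathbf x}\Lambda(\mathbf x')\le1$, while
$$\frac1n\ln\Lambda(\mathbf x)\to C(t)-rh(\rho)-rD(\rho\|\tilde\rho)$$
in probability. Here $D(\rho\|\tilde\rho)$ is the binary divergence. Decoding therefore succeeds when this limit is positive.

Let $t^*(\tilde\rho)$ be the infimum of the SNRs at which one-to-one encoders attain $P_b\to0$, with the convention $C(\infty)=\ln2$. Together with Theorem 1, the argument above gives the following.

**Corollary 1.** *For $0<r<1$, $1/2<\rho<1$ and $1/2\le\tilde\rho<1$,*
$$\kappa|\tilde\rho-\rho|^p\le C\big(t^*(\tilde\rho)\big)-rh(\rho)\le rD(\rho\|\tilde\rho).$$
*In particular, $t^*(\tilde\rho)=t_0$ if and only if $\tilde\rho=\rho$.*

For severe overestimation there is also an explicit bound, valid for all encoders. The sequence $\tilde{\mathbf x}$ is itself a message. Furthermore, $E[c_j(\mathbf x)c_j(\tilde{\mathbf x})]\ge0$, because the transition matrix of the API channel is positive semidefinite. Hence $J_0\ge E\,m(\tilde{\mathbf x})\ge k\tilde\lambda$, while $M_0=nt+k\tilde\lambda\theta$. By (4), $P_b\to0$ requires
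$$\gamma_b\ge\frac{1-\rho}2\,\ln\frac{\tilde\rho}{1-\tilde\rho}.$$
The required energy per bit thus grows without bound as $\tilde\rho\to1$.

### B. Case study: correlated signals at two nodes

In the sensor network of [1], each decoder uses the hard decisions of the other as API and estimates the correlation from the data. Suppose that one link is strong enough for its block to be decoded alone. The second decoder then faces the model of Section II, with a data-dependent estimate $\tilde\rho_n$.

Theorem 1 still applies if this decoder uses rule (2) and $\tilde\rho_n$ converges in probability to some $\tilde\rho\in[1/2,1)$. Indeed, its metric then differs from (2) by $o(n)$ in probability, uniformly over messages. So (4) still holds, and (5) does not involve the decoder's output. With one-to-one encoders, any asymptotic bias in the correlation estimate therefore keeps the weaker link above its Shannon limit.

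## VI. Conclusions

We have examined how far code design can protect the sequence MAP decoder against an error in the reliability of hard a-priori information. For a uniform binary source on the antipodal AWGN channel, no encoder cancels an overestimate, and no one-to-one encoder cancels an error of either sign. The peak at $\tilde\rho=\rho$ found for random codes in [1] therefore persists after optimization over all one-to-one encoders.

The constants in Theorem 1 are not optimized, and the result is compatible with the mild sensitivity seen in the simulations of [1]. It remains open whether the exponent can be taken equal to two, and whether the same conclusions hold for bitwise or iterative decoders.
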